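# Optimal Sleep Mode for Unknown Stationary Traffic via Pathwise Workload Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least energy that a sleeping receiver can spend under a mean delay constraint when the traffic is neither Poisson nor known. The receiver is a single server. Each vacation has a fixed energy cost and a length chosen at its start, and there is no separate warm-up. The traffic is stationary and ergodic with load below one, and may be arbitrarily dependent.

We first bound the delay distribution of every causal protocol by a Lorenz curve of the traffic, and show that the bound is sharp. For protocols that never idle awake, the fraction of wake-ups that can be saved relative to constant sleep windows is at most the corresponding Gini coefficient. We then compute, for every such traffic, the exact limit of this saving as the allowed delay tends to zero. Finally we construct one protocol that uses only the arrival times and sizes of delivered packets. On every such traffic satisfying a logarithmic moment condition, it meets the delay constraint with the least long-run expected energy of any causal protocol, including those that know the law of the traffic.

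**Index Terms:** queue with inhomogeneous vacations, power save mode, energy–delay tradeoff, Lorenz curve, universal protocol.

## I. Introduction

A mobile receiver saves energy by switching its radio off. It then cannot tell whether packets are waiting, so it must decide in advance when to listen again, and listening costs energy. The IEEE 802.16e standard offers two rules for repeated sleep. Type I doubles the sleep window after each empty listen window, up to a cap. Type II keeps the window constant.

Azad [1] models both rules as an M/G/1 queue with repeated inhomogeneous vacations, and tunes their parameters numerically to minimize energy under a response time constraint. That paper leaves two questions open. Does a design made for Poisson traffic remain good for bursty traffic? What can be gained by adapting the windows from one idle period to the next?

Sleep periods have been optimized under specific assumptions. Azad et al. [2] choose the wake-up times within an off-time of known distribution, and show that constant windows are optimal in the exponential case. Ning and Cassandras [3] adapt sleep times to known or estimated traffic statistics. These problems are close to the inspection problem of [4]. For that problem Keller [5] found, by a continuum approximation, that the checking frequency should follow the square root of the hazard rate; see also [6]. Kella [7] controls the number of vacations in an M/G/1 queue. Energy bounds under renewal traffic are derived in [8] for Ethernet interfaces, which see their queue while asleep. We know of no earlier sharp limit for all causal sleep protocols under general dependent traffic, and of no protocol that attains the optimum without knowing the law.

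In this paper we treat stationary ergodic traffic with load below one. Let $r$ be the number of wake-ups per unit of idle time, and let $d$ be the mean delay added by sleeping. Constant windows with a random phase give $2rd=1$ on any traffic. Our results are as follows.

- **A sharp limit (Theorem 1).** Every causal protocol that does not idle awake satisfies $2rd\ge 1-\Gamma$, where $\Gamma$ is the Gini coefficient of a conditional intensity of the traffic. This follows from a bound on the whole delay distribution, which also covers protocols that idle awake.
- **The exact gain at small delays (Theorem 2).** Among protocols that do not idle awake, the best energy–delay product tends to the squared mean of the square root of that intensity. Constant windows are optimal in this class at all delays if and only if $\Gamma=0$.
- **A universal protocol (Theorem 3).** One protocol, given only the delay target and two energy constants, solves the constrained energy minimization problem for every traffic that satisfies a logarithmic moment condition. It needs time-stamped packets. Its delay guarantee does not need stationarity.

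Stochastic decomposition for Poisson input was established in general form by Fuhrmann and Cooper [9]. The sample path comparison with a queue without vacations goes back to Doshi [10]. We apply it to arbitrary adaptive protocols, on the idle-time axis of that queue.

Aggregating countably many finite-memory strategies is a standard route to universality for ergodic processes [11], [12], and expert algorithms have been used for disk spin-down [13]. The closest constrained result is that of Uziel and El-Yaniv [14], which assumes bounded observations and continuous convex losses. Here the delay is unbounded and is discontinuous in the wake-up times, so we handle the constraint differently.

Section II gives the model and Section III the lower bound. Section IV applies it to power saving. Section V constructs the universal protocol, Section VI discusses an example, and Section VII concludes.

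## II. System Model and Notation

| Symbol | Meaning |
|---|---|
| $I(t)$, $\tau(s)$ | idle clock of the reference queue and its inverse |
| $s_n$, $\Delta_n$ | position of packet $n$ on the idle axis, and its extra delay |
| $M$, $m$ | packet count on the idle axis and its rate |
| $K(S)$, $A(S)$ | number of vacations and awake idle time, up to $\tau(S)$ |
| $c$, $p$ | energy per vacation and per unit of awake idle time |
| $h$, $\Lambda$, $\Gamma$ | conditional intensity, Lorenz curve, Gini coefficient |

*Table I. Main notation.*

Packet $n\ge1$ arrives at time $t_n$ and has service time $\sigma_n>0$, where $0<t_1\le t_2\le\cdots\to\infty$. The queue is empty at time 0.

A *protocol* sends the server on non-overlapping vacations, finitely many in any bounded interval. Whether a vacation starts at time $t$, and how long it lasts, are measurable functions of an independent random seed and of the traffic up to $t$. A vacation cannot be cut short. It may start while packets are waiting. Outside vacations the server works in order of arrival and resumes any interrupted service.

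The *reference queue* receives the same traffic and never sleeps. Let $W^0(t)$ be its right-continuous workload, and set
$$I(t)=\int_0^t\mathbf 1\{W^0(u)=0\}\,du,\qquad \tau(s)=\inf\{t:I(t)>s\}.$$
We assume $I(t)\to\infty$. Then $I(t)\le s$ if and only if $t\le\tau(s)$. Also, $\tau(s)$ is the only time at which $I=s$ and $W^0=0$.

Put $s_n=I(t_n)$ and $M(G)=\#\{n:s_n\in G\}$. Each busy period of the reference queue thus becomes an atom of $M$. The *extra delay* $\Delta_n$ is the departure time of packet $n$ minus its departure time in the reference queue. Let $K(S)$ be the number of vacations begun in $[0,\tau(S)]$, and let $A(S)$ be the time spent awake and empty in that interval.

By *stationary traffic* we mean a two-sided stationary ergodic marked point process with rate $0<\lambda<\infty$ and load $\rho=\lambda\mathbb E[\sigma]<1$. Batches are allowed. We start at a typical idle instant, so $\mathbb P$ is the law conditioned on the stationary reference workload being zero at time 0. Protocols may depend on the law and on the traffic before time 0.

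Let $\theta_s$ shift the traffic by $\tau(s)$. We use the standard facts on time-changed flows [15]:

- The flow $(\theta_s)$ preserves $\mathbb P$ and is ergodic.
- We have $\mathbb E M(0,S]=mS$, with $m=\lambda/(1-\rho)$.
- Under the probability $(1-\rho)\mathbb E\int_0^{\tau(1)}(\cdot)\,dt$, the traffic seen from $t$ has its stationary law.

Let $Y_s$ be the traffic up to $\tau(s)$, with times measured from $\tau(s)$, and let $\mathcal F_s=\sigma(Y_s)$. Running the idle clock backwards recovers the origin, so $\mathcal F_s$ is the full history up to $\tau(s)$. Also $Y_{k+s}=Y_s\circ\theta_k$.

With $S\to\infty$ through the integers, the performance measures are
$$r=\limsup\frac{\mathbb EK(S)}S,\qquad a=\limsup\frac{\mathbb EA(S)}S,\qquad e=\limsup\frac{\mathbb E[cK(S)+pA(S)]}S,$$
$$d=\limsup\frac{\mathbb E\sum_{s_n\le S}\Delta_n}{mS},\qquad F(x)=\limsup\frac{\mathbb E\,\#\{n:s_n\le S,\ \Delta_n\le x\}}{mS},$$
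where $c,p>0$. For $D>0$ the optimal energy is
$$e^*(D)=\inf\{e:\ d\le D\},\tag{1}$$
the infimum being over all protocols.

*Remark 1.* In the notation of [1], take the warm-up equal to the listen window $T_l$, as in the numerical study there. A sleep window and the listen window after it form one vacation, and the trigger time is awake time. Then $c=T_l(C_{\rm listen}-C_{\rm sleep})$ and $p=C_{\rm low}-C_{\rm sleep}$, and the mean power is $\rho C_{\rm high}+(1-\rho)(C_{\rm sleep}+e)$. So (1) is the constrained program of [1], extended to all protocols, and our lower bounds apply to the protocols studied there. Our constructions use two idealizations: a packet that arrives during a listen window is seen at its end, and vacations have no minimum length. For the second, see Remark 2.

## III. Analysis

### A. Workload Decomposition

Let $V(t)$ be the total length of the vacations begun by time $t$. Define
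$$B(s)=V(\tau(s))+A(s),\qquad \ell(s)=B(s-)-s.$$
The function $B$ is nondecreasing. Given the seed, $B(s)$ is $\mathcal F_s$-measurable. We write $|\cdot|$ for Lebesgue measure.

**Lemma 1.** *For every protocol, every traffic and all $0\le u<v$:*

*(i) $B(s)\ge s$, $A(s)=|\{w\in[0,s]:B(w)=w\}|$, and $\Delta_n\ge\ell(s_n)$.*

*(ii) $B(s)-s$ is nonincreasing between jumps of $K$. On $\{s\in[u,v]:B(s)>s\}$, the function $B$ takes at most $K(v)-K(u)+1$ values.*

*(iii) For $x\ge0$,*
$$|\{s\in(u,v]:\ell(s)\le x\}|\le A(v)-A(u)+x\,\big(K(v)-K(u)+1\big).\tag{2}$$

*Proof.* Let $W(t)$ be the workload, $R(t)$ the residual vacation, and $J(t)$ the time spent awake and empty in $[0,t]$. By time $t$ the server has done work $t-V(t)+R(t)-J(t)$, and the reference server has done work $t-I(t)$. Hence
$$W+R=W^0+L,\qquad L=V+J-I.\tag{3}$$
At $t=\tau(s)$ this reads $W+R=B(s)-s$, so $B(s)\ge s$. Since $W\ge W^0$, the server can be awake and empty only when $W^0=0$. The change of variable $s=I(t)$ then gives the formula for $A$.

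Packet $n$ must wait for the residual vacation and for the work ahead of it. So $\Delta_n\ge L(t_n)$, with equality if no further vacation starts before it leaves. For $s<s_n$ we have $\tau(s)<t_n$, and thus $L(t_n)\ge B(s)-s_n$. This proves (i).

Between jumps of $K$, the function $V\circ\tau$ is constant and $A$ is 1-Lipschitz, so $B(s)-s$ is nonincreasing. Suppose $B(s)>s$. Let $s'$ be the last jump of $K$ in $(u,s]$, or $s'=u$ if there is none. Then $B(w)>w$ on $[s',s]$. So $A$ is constant there and $B(s)=B(s')$. This proves (ii).

Outside finitely many points of $(u,v]$ we have $\ell(s)=B(s)-s$. The points with $B(s)=s$ have measure $A(v)-A(u)$. A point with $0<B(s)-s\le x$ lies in $[b-x,b)$ for one of the values $b$ counted in (ii). This proves (iii). ∎

### B. Protocols on the Idle Axis

Call $s$ a *contact* if at time $\tau(s)$ the queue is empty and no earlier vacation is still running. The point 0 is a contact. At a contact, every packet that has arrived has been delivered.

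**Lemma 2.** *At a contact $s$, and for any $v>0$, the server has two moves that make $s+v$ a contact.*

*(a) It stays awake until $\tau(s+v)$. This costs $pv$, and packets with $s_n\in(s,s+v]$ have $\Delta_n=0$.*

*(b) It takes one vacation of length $v$ and then empties the queue. This costs $c$, and packets with $s_n\in(s,s+v]$ have $\Delta_n=s+v-s_n$.*

*Proof.* In (a) the two queues coincide. In (b), $L(t)=s+v-I(t)$ until the server is next awake and empty. By (3), this happens when $W^0=0$ and $I=s+v$, that is, at $\tau(s+v)$. No further vacation intervenes, so $\Delta_n=L(t_n)$. ∎

All protocols constructed below are sequences of these two moves.

### C. The Lorenz Curve of the Traffic

Let $\mathcal P$ be the predictable $\sigma$-field on $\Omega\times(0,1]$. It is generated by the sets $O\times(s,1]$ with $O\in\mathcal F_s$. On $\mathcal P$ consider the two probability measures
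$$\nu(G)=\mathbb E|G|,\qquad \mu(G)=\mathbb E M(G)/m.$$
The first describes a typical idle instant and the second a typical packet.

Let $h$ be the density, with respect to $\nu$, of the absolutely continuous part of $\mu$. It is the normalized conditional intensity of $M$ given the past. Let $h^*$ be the nonincreasing function on $(0,1)$ whose distribution is that of $h$ under $\nu$. Define
$$\Lambda(z)=1-\int_z^1h^*,\qquad \Gamma=1-2\int_0^1zh^*(z)\,dz,\qquad H=\Big(\int_0^1\sqrt{h^*}\Big)^2,$$
and set $\Lambda(z)=1$ for $z>1$.

The Lorenz curve $\Lambda$ is continuous, concave and nondecreasing. The Gini coefficient satisfies $\Gamma=2\int_0^1\Lambda-1\in[0,1]$. It vanishes exactly when $\Lambda(z)=z$ on $[0,1]$.

For $G\in\mathcal P$ we have $\mu(G^c)\ge\int_{G^c}h\,d\nu\ge\int_{\nu(G)}^1h^*$. Therefore
$$\mu(G)\le\Lambda(\nu(G)).\tag{4}$$
As $\nu$ has no atoms, equality is attained for each value of $\nu(G)$. To attain it, take a $\nu$-null set carrying the singular part of $\mu$ and add the points where $h$ is largest.

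### D. The Delay Distribution

**Theorem 1.** *(a) For every stationary traffic and every protocol with $r,d<\infty$,*
$$F(x)\le\Lambda(a+rx)\quad(x\ge0),\qquad rd\ge\int_a^1\big(1-\Lambda(z)\big)\,dz.\tag{5}$$
*In particular, if $a=0$ then*
$$2rd\ge1-\Gamma.$$

*(b) Fix $\lambda$, a service time law with $\rho<1$, a number $r>0$, and a nonincreasing probability density $y$ on $(0,1)$. There is a stationary traffic with this rate and service time law, and with $h^*=y$, such that for each $a\in[0,1)$ some protocol with parameters $(r,a)$ attains equality throughout (5).*

*Proof.* (a) Let $F_S$, $d_S$ and $a_S$ be the ratios whose upper limits define $F$, $d$ and $a$. Let $r_S=(\mathbb EK(S)+1)/S$.

Given the seed, $\ell$ is adapted and left-continuous, hence predictable. The part of $\{\ell\le x\}$ over each interval $(k,k+1]$ is therefore the shift by $\theta_k$ of a set in $\mathcal P$. Apply (4) to these sets, and average over $k$ and the seed using the concavity of $\Lambda$. Lemma 1 gives
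$$F_S(x)\le\Lambda\big(S^{-1}\mathbb E|\{s\in(0,S]:\ell(s)\le x\}|\big)\le\Lambda(a_S+r_Sx).$$
Since $d_S=\int_0^\infty(1-F_S)$, it follows that
$$r_Sd_S\ge\int_{a_S}^1(1-\Lambda).\tag{6}$$
Now let $S\to\infty$.

(b) Put $T=1/r$. Let $z(s)$ be the fractional part of $U-s/T$, with $U$ uniform on $(0,1)$, and set
$$\lambda(z)=\frac{\lambda\,y(z)}{1-\rho+\rho\,y(z)}.\tag{7}$$
Let packets arrive with intensity $\lambda(z(I(t)))$ and with independent service times.

The phase $z$ is frozen during a reference busy period. Such a period is therefore an M/G/1 busy period with load $\rho y/(1-\rho+\rho y)<1$. It contains on average $(1-\rho+\rho y)/(1-\rho)$ packets. Given $U$, the measure $M$ thus has independent increments and mean density $m\,y(z(s))$.

Successive turns of the phase are i.i.d. cycles. A cycle has idle time $T$, mean packet count $mT$, and mean duration $T/(1-\rho)$. The stationary version of this regenerative traffic is ergodic and has rate $\lambda$. At a typical idle instant its phase is uniform.

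Suppose $y$ is not constant almost everywhere. Averaging $M$ over past cycles recovers the profile $y(z(\cdot))$. A nonconstant monotone profile has no rotational symmetry, so $U$ is $\mathcal F_0$-measurable. Hence $h(s)=y(z(s))$ and $h^*=y$. If $y\equiv1$, the traffic is Poisson and the protocol draws $U$ itself.

The protocol stays awake while $z(s)\le a$. It covers each stretch on which $z$ falls from 1 to $a$ with one vacation. By Lemma 2,
$$\Delta_n=T\,(z(s_n)-a)^+.\tag{8}$$
The phase of a typical packet has density $y$, so equality holds in (5). ∎

### E. Traffic with an Arrival Intensity

The bound can also be expressed through the ordinary arrival intensity.

**Corollary 1.** *Let a stationary traffic have stochastic intensity $\lambda_t$ with respect to its own history. Let each service time have a fixed law and be independent of the past. Let $\Gamma_0$ be the Gini coefficient of the stationary law of $\lambda_t/\lambda$. If $a=0$ and $r,d<\infty$, the wake-up rate in real time, $r'=(1-\rho)r$, satisfies*
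$$2r'd\ge1-\rho-\Gamma_0.\tag{9}$$
*For every law of $\lambda_t/\lambda$ on $[0,1/\rho)$ with mean one, some traffic and protocol attain equality.*

*Proof.* Let $\Lambda_0$ be the concave Lorenz curve of $\lambda_t/\lambda$. Choose $G\in\mathcal P$ with $\nu(G)=z$ and $\mu(G)=\Lambda(z)$. Put $G'=\{t\in(0,\tau(1)]:I(t)\in G\}$. This set is predictable in real time, because the generator $O\times(s,1]$ becomes $O\times(\tau(s),\tau(1)]$.

The length of $G'$ is $|G|+\sum_{s_n\in G}\sigma_n$. Therefore
$$(1-\rho)\mathbb E|G'|=(1-\rho)z+\rho\Lambda(z),\qquad(1-\rho)\mathbb E\int_{G'}\frac{\lambda_t}\lambda\,dt=\Lambda(z).$$
It follows that
$$\Lambda(z)\le\Lambda_0\big((1-\rho)z+\rho\Lambda(z)\big).\tag{10}$$

Busy periods start with intensity $\lambda_t\mathbf 1\{W^0(t-)=0\}$. So none starts in a $\nu$-null predictable set, and $\Lambda(0)=0$. Integrating (10) against $d[(1-\rho)z+\rho\Lambda(z)]$ gives $(1-\rho)\Gamma\le\Gamma_0$. Theorem 1(a) now yields (9).

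For the traffic (7), the phase has density $1-\rho+\rho y$ in real time, and $\lambda(z)$ is nonincreasing. So (10) is an equality. To give $\lambda_t/\lambda$ the law of a prescribed variable $\Xi$, reweight that law by $(1-\rho\Xi)/(1-\rho)$. Then take for $y$ the nonincreasing rearrangement of $(1-\rho)\Xi/(1-\rho\Xi)$ under the new law. ∎

## IV. Application to Power Saving

### A. Sleep Windows are Constant

Run the periodic protocol (8), with $U$ now drawn independently of the traffic. On any traffic sequence, each $\Delta_n$ then has the law of $T(U-a)^+$. Hence $d=T(1-a)^2/2$ and $e=pa+c/T$. Optimizing under $d\le D$ gives
$$e_0(D)=\min_{0\le a\le1}\Big[pa+\frac{c(1-a)^2}{2D}\Big]=\begin{cases}c/(2D),&D\ge c/p,\\[2pt] p-p^2D/(2c),&D\le c/p.\end{cases}$$

**Corollary 2.** *Every stationary traffic has $e^*(D)\le e_0(D)$. Equality holds if $\Gamma=0$, and in particular for M/G/1 input, with or without i.i.d. batches.*

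*Proof.* The periodic protocol gives the upper bound. If $\Gamma=0$, then (6) reads $2r_Sd_S\ge(1-a_S)^2$. So $cr_S+pa_S\ge e_0(d_S)$, and $e_0$ is continuous and nonincreasing. For Poisson input, the traffic after $\tau(s)$ is independent of $\mathcal F_s$, so $\mu=\nu$. ∎

Thus Poisson traffic is least favourable, and the periodic design made for it has the same energy and extra delay on all other traffic.

### B. Sleep Windows Follow the Traffic

We now compute what adaptation gains on a given traffic. Let
$$r^*(D)=\inf\{r:\ a=0,\ d\le D\}.$$
Constant windows use $r=1/(2D)$, so $1-2Dr^*(D)$ is the largest fraction of wake-ups that can be saved.

**Theorem 2.** *For every stationary traffic and every $D>0$ we have $1-\Gamma\le2Dr^*(D)\le1$. Moreover,*
$$\lim_{D\to0}2D\,r^*(D)=H\le\sqrt{1-\Gamma^2}.$$
*In particular, constant windows attain $r^*(D)$ for all $D$ if and only if $\Gamma=0$.*

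*Proof.* The first claim follows from Theorem 1 and Section IV-A.

*Upper limit.* Cut the idle axis into cells of length $\delta=2^{-j}$. On the cell $(i\delta,(i+1)\delta]$ put
$$g_j=\mathbb E\big[M(i\delta,(i+1)\delta]\,\big|\,\mathcal F_{i\delta}\big]/(m\delta).$$
The number $\kappa_j=\mathbb E\sqrt{g_j}$ is positive and is the same for all cells.

Fix $\varepsilon>0$. At the start of each cell compute $k=\lfloor\delta\sqrt{g_j}/\varepsilon\rfloor+1$. Place contacts on a grid of spacing $\delta/k$ with a fresh uniform phase, and also at the end of the cell. Sleep between contacts.

A cell uses at most $\delta\sqrt{g_j}/\varepsilon+2$ vacations. Given the traffic, each of its packets has mean extra delay at most $\delta/(2k)\le\varepsilon/(2\sqrt{g_j})$. Hence
$$r\le\kappa_j/\varepsilon+2/\delta,\qquad d\le\varepsilon\kappa_j/2.$$
Taking $\varepsilon=2D/\kappa_j$ gives $2Dr^*(D)\le\kappa_j^2+4D/\delta$.

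On $(0,1]$, the function $g_j$ is the density $d\mu/d\nu$ on the $\sigma$-field generated by the sets $O\times(i\delta,(i+1)\delta]$ with $O\in\mathcal F_{i\delta}$. These fields increase with $j$ and generate $\mathcal P$. Such densities converge $\nu$-almost everywhere to the density of the absolutely continuous part [16, Sect. 4.3.3]. So $g_j\to h$. Since $\sqrt{g_j}$ is bounded in $L^2(\nu)$, we get $\kappa_j^2\to H$. Thus $\limsup_{D\to0}2Dr^*(D)\le H$.

*Lower limit.* Fix $\gamma>0$. Choose $N$ and a bounded measurable function $g\ge\gamma$ on $\Omega\times(0,1]$, constant in $s$ on each of $N$ equal cells, with $\mathbb E\int_0^1|h-g|\le2\gamma$. Extend $h$ and $g$ to $(0,\infty)$ by the shifts $\theta_k$.

Take a protocol with $a=0$, $d\le D$ and $r<\infty$. For $\varepsilon>0$ put $\ell'=\min(\ell,\varepsilon/\sqrt g)$. Let $K_i$ and $A_i$ be the increments of $K$ and $A$ over cell $i$. By (2),
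$$\int_{\text{cell }i}g\,\ell'\ \ge\ g\int_0^{\varepsilon/\sqrt g}\Big(\frac1N-A_i-(K_i+1)x\Big)dx\ =\ \varepsilon\sqrt g\,\Big(\frac1N-A_i\Big)-\frac{\varepsilon^2}2(K_i+1).$$
Since $\ell$ is predictable and $\ell'\le\varepsilon/\sqrt\gamma$,
$$\frac1m\mathbb E\sum_{s_n\le S}\Delta_n\ \ge\ \mathbb E\int_0^S\ell\,h\ \ge\ \mathbb E\int_0^S\ell'g-2\varepsilon\sqrt\gamma\,S.$$
Also $\mathbb E\int_0^1\sqrt g\ge\sqrt H-\sqrt{2\gamma}$.

Sum over the cells, divide by $S$, and let $S\to\infty$. The terms in $A_i$ vanish because $a=0$ and $g$ is bounded. We obtain
$$D\ge\varepsilon\big(\sqrt H-4\sqrt\gamma\big)-\tfrac12\varepsilon^2(r+N).$$
Optimizing $\varepsilon$ gives $2D(r+N)\ge\big((\sqrt H-4\sqrt\gamma)^+\big)^2$. The integer $N$ does not depend on $D$ or on the protocol. Let $D\to0$, and then $\gamma\to0$.

*Comparison of $H$ and $\Gamma$.* Let $h,h'$ be independent with the law of $h$ under $\nu$. Then $\mathbb E\min(h,h')=1-\Gamma$. Since $\mathbb Eh\le1$, also $\mathbb E\max(h,h')\le1+\Gamma$. The Cauchy–Schwarz inequality gives $H=\mathbb E\sqrt{hh'}\le\sqrt{1-\Gamma^2}$. ∎

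## V. Exploiting the Analytical Results

The protocol of Theorem 2 needs the law of the traffic. We now solve (1) without it, for every $D>0$. Write $M_i=M(i-1,i]$.

### A. Constrained Optimization with Unknown Traffic

**Theorem 3.** *Given $D,c,p>0$, there is a randomized protocol that uses only the arrival times and service times of the packets delivered since time 0, and has the following properties.*

*(a) On every traffic sequence with $\sum_{i\le S}M_i\log(1+M_i)=O(S)$, and for every seed,*
$$\sum_{s_n\le S}(\Delta_n-D)\le o(S).$$

*(b) On every stationary traffic with $\mathbb E[M_1\log(1+M_1)]<\infty$,*
$$d\le D\qquad\text{and}\qquad e=e^*(D).$$

No mixing assumption is made, and the number of packets in a busy period may have infinite variance. The idea is to make every candidate strategy enforce the delay constraint by itself. The learning step can then compare the candidates on energy alone.

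### B. The Protocol

Draw a unit of length $\omega$ uniformly from $[1,2]$. Fix a countable algebra $\mathcal A$ of sets of traffic histories. We require that it generate their Borel $\sigma$-field, and that each member depend on only a bounded stretch of the past.

**Rules.** A *rule* consists of a cell length $\delta\in\omega\mathbb Q_{>0}$, a block length $b=N\delta$, and measurable maps $f_i$ from histories to $\{0,\dots,N-i\}$, for $0\le i<N$.

Started at a contact $s$, the rule acts at a contact $s+i\delta$ according to $f=f_i(Y_{s+i\delta})$. If $f=0$, it stays awake for one cell. Otherwise it takes a vacation of length $f\delta$. It stops at the contact $s+b$. The rule is *simple* if the level sets of all the $f_i$ belong to $\mathcal A$.

Let $C$ be the energy of the rule on $(0,b]$, and let $X=\sum_{s_n\le b}(\Delta_n-D)$ be its *excess*. By Lemma 2,
$$0\le C\le(p+c/\delta)\,b,\qquad|X|\le(b+D)\,M(0,b].\tag{11}$$

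**Lemma 3.** *For every stationary traffic, every $\omega$ and every $\gamma>0$, some simple rule has $\mathbb EC\le(e^*(D)+\gamma)b$ and $\mathbb EX\le0$.*

The proof is in the Appendix.

**Experts.** An *expert* is a simple rule together with a rational $\varepsilon\in(0,1)$. On an epoch of length $Z$ of the idle axis, it proceeds as follows.

1. It stays awake for the first $\lceil\varepsilon Z/b\rceil$ blocks, or for the whole epoch if that is shorter.
2. On each later block that fits in the epoch, it runs its rule if its accumulated excess in this epoch is at most zero. Otherwise it stays awake for that block.
3. It stays awake for the rest of the epoch.

Enumerate the experts in a way that does not depend on $\omega$. An epoch starts and ends at a contact, whichever expert is used. So the energy that an expert would spend in an epoch does not depend on earlier actions.

**Phases.** Phase $q=1,2,\dots$ consists of $2^q$ epochs, each of length $Z=2^q$. An expert is *admitted* in phase $q$ if its index is at most $q$, its rule has $b\le q^{1/3}$ and $\delta\ge1/q$, and its maps look back less than $q-1$ time units. The strategy of staying awake is always admitted.

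Each expert is admitted in all late phases. Admitted experts use no traffic from before time 0. Their energies in an epoch lie in $[0,(p+cq)2^q]$, and can be computed when the epoch ends.

Within each phase, the protocol chooses an admitted expert for each epoch by exponential weights. The losses are the energies, rescaled to $[0,1]$. We use the following bound [12, Thm. 2.2]. Suppose there are $k$ experts and $n$ rounds, with losses in $[0,1]$ fixed in advance. Choose each expert with probability proportional to $\exp(-\sqrt{8\log k/n}\times\text{its past loss})$. Then at every round up to $n$, the expected cumulative loss exceeds that of any expert by at most $\sqrt{(n/2)\log k}$.

### C. The Delay Constraint

Consider an epoch of phase $q$. A rule is started only when the accumulated excess is at most zero, and staying awake never increases the excess. So at any point of the epoch, the accumulated excess is at most the total extra delay of one block.

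In a block, each delay is at most $q^{1/3}$. A block meets at most $q^{1/3}+2$ unit intervals. The accumulated excess is therefore at most
$$3q^{2/3}\max_iM_i\ \le\ 3q^{2/3}\Big(2^{q/2}+\frac2{q\log2}\sum_iM_i\log(1+M_i)\Big),$$
where $i$ ranges over the unit intervals of the epoch.

Phase $q$ ends at a point of order $4^q$. Under the hypothesis of (a), these bounds sum over the phase to
$$O\big(q^{2/3}2^{3q/2}+q^{-1/3}4^q\big)=o(4^q).$$
Every $S$ in phase $q\ge2$ is at least $4^{q-1}$. Summing over the phases proves (a). Under the hypothesis of (b), the same computation holds in expectation and gives $d\le D$. Consequently $e\ge e^*(D)$.

### D. The Energy

For an ergodic measurable flow on a standard probability space, the map $\theta_b$ is ergodic for all but countably many $b$ [17]. So for almost every $\omega$, all the maps $\theta_b$ with $b\in\omega\mathbb Q_{>0}$ are ergodic. Fix such an $\omega$. Fix also $\gamma>0$, a rational $\varepsilon\in(0,1)$, and the expert formed with the rule of Lemma 3.

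By stationarity it suffices to study this expert on the epoch $(0,Z]$. As $Z\to\infty$, its first awake stretch has excess at most
$$-D\,M(0,\varepsilon Z]=-(Dm\varepsilon+o(1))Z\quad\text{a.s.}$$
Since $\mathbb EX\le0$, the ergodic theorem for $\theta_b$ gives
$$\max_{0\le k_1\le k_2\le Z/b}\ \sum_{k_1\le k<k_2}X\circ\theta_{kb}=o(Z)\quad\text{a.s.}$$
So with probability tending to one, step 2 runs the rule on every block. The expected energy of the expert is therefore at most
$$\frac Zb\,\mathbb EC+p(\varepsilon Z+2b)+o(Z)\ \le\ \big(e^*(D)+\gamma+p\varepsilon+o(1)\big)Z.$$

Given the traffic and $\omega$, the losses are fixed in advance. Over any initial set of epochs of phase $q$, the expected energy of the protocol thus exceeds that of any admitted expert by at most
$$(p+cq)\,2^q\sqrt{2^q\log(q+1)}=o(4^q).$$
An unfinished epoch adds $O(q2^q)$. Sum over the phases, and then let $\gamma$ and $\varepsilon$ tend to zero. For almost every $\omega$,
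$$\limsup_{S\to\infty}S^{-1}\mathbb E[cK(S)+pA(S)\mid\omega]\le e^*(D).$$

Comparison with the strategy of staying awake bounds the same ratio by $p+o(1)$, uniformly in $\omega$. We may therefore integrate over $\omega$ by the reverse Fatou lemma. This gives $e\le e^*(D)$ and completes the proof of Theorem 3. ∎

*Remark 2.* By Lemma 2, a vacation shorter than $c/p$ can be replaced by an awake stretch with no increase in energy or delay. The protocols of Corollary 2 and Theorem 3 therefore need no vacation shorter than $c/p$. When $C_{\rm listen}\ge C_{\rm low}$, as in [1], we have $c/p\ge T_l$, so a listen window always fits.

## VI. Results and Discussion

For Poisson traffic, Corollary 2 shows that no growth rule, queue threshold or adaptation across cycles improves on the periodic protocol. By (5), that protocol also has the stochastically smallest extra delay for given $r$ and $a$. This is consistent with the numerical finding of [1] that tuning the initial window alone is nearly optimal.

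For a bursty example, let the reference queue alternate between i.i.d. busy periods, with finite mean length and packet count, and independent i.i.d. idle periods with tail $(1+x)^{-\beta}$, where $\beta>1$. Then $h$ is the mean idle period times the hazard rate at the current age $x$:
$$h=\frac{\beta}{(\beta-1)(1+x)}.$$
The age has tail $(1+x)^{-(\beta-1)}$. Hence
$$h^*(z)=\frac\beta{\beta-1}(1-z)^{1/(\beta-1)},\qquad\Gamma=\frac1{2\beta-1},\qquad H=1-\Gamma^2.$$

| $\beta$ | Upper bound on the saving, any $D$ | Optimal saving as $D\to0$ |
|---|---|---|
| 3 | 1/5 | 1/25 |
| 2 | 1/3 | 1/9 |
| 3/2 | 1/2 | 1/4 |

*Table II. Fraction of wake-ups saved relative to constant windows, for protocols with $a=0$.*

At $\beta=3/2$ the idle periods have infinite variance. Even then, no protocol with $a=0$ can save more than half of the wake-ups.

## VII. Conclusion and Perspectives

Within our model, both questions of [1] have an answer. The periodic design for Poisson traffic keeps its energy and extra delay on all traffic, and is minimax optimal. The gain from adapting the windows is limited by the Lorenz curve of the traffic. Under a logarithmic moment condition, one protocol obtains all the available gain on every stationary ergodic traffic.

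Two directions remain open.

*a) Speed of learning.* Theorem 3 is asymptotic, and its protocol is not designed to be fast. Rates of convergence would need assumptions such as mixing. We also do not know whether the logarithm in the moment condition can be removed.

*b) Extensions of the model.* It would be useful to obtain sharp limits with a separate warm-up period, and for receivers that see packet counts but no time stamps.

## Appendix: Proof of Lemma 3

Let $\eta\in(0,1)$. Constants in $O(\eta)$ depend only on $c,p,m$ and $D$; note that $e^*(D)\le p$. Take a protocol with $d\le D$ and $e\le e^*(D)+\eta$. Choose $\delta\in\omega\mathbb Q_{>0}$ with $\delta\le\eta$. Then choose $b=N\delta\ge1/\eta$ so large that
$$\mathbb E[cK(b)+pA(b)]\le(e^*(D)+2\eta)b,\qquad\mathbb E\sum_{s_n\le b}\Delta_n\le(D+\eta)mb.$$

### A. Rounding the Protocol

For each value of the seed, define a rule by
$$f_i=\min\big\{N-i,\ \lceil(B(i\delta)-i\delta)/\delta\rceil\big\}.$$
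This is a function of $Y_{i\delta}$. We compare the rule with the protocol using Lemma 1.

*Delay.* Suppose packet $n$ falls in a vacation that the rule starts at $i\delta<s_n$. Its extra delay under the rule is at most $B(i\delta)+\delta-s_n\le\ell(s_n)+\delta$. This exceeds its extra delay under the protocol by at most $\delta$. All other packets have extra delay zero under the rule.

*Vacations.* The rule starts a vacation at $i\delta$ only if $B(i\delta)>i\delta$. A later vacation starts at some $i'\delta\ge B(i\delta)$, so $B(i'\delta)>B(i\delta)$. By Lemma 1(ii), the rule takes at most $K(b)+1$ vacations.

*Awake time.* The rule is awake on cell $i$ only if $B(i\delta)=i\delta$. If $K$ does not jump in that cell, then $B(s)=s$ throughout it, and $A$ increases by $\delta$. So the awake time of the rule is at most $A(b)+\delta K(b)$.

Averaging over the seed, we obtain
$$\mathbb EC\le(1+p\delta/c)(e^*(D)+2\eta)b+c\le(e^*(D)+O(\eta))b,\qquad\mathbb EX\le2\eta mb.$$

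### B. Removing the Seed and the Excess

Given the seed, $(\mathbb EC/b,\mathbb EX/b)$ is a bounded vector in $\mathbb R^2$. Its mean over the seed is within $\eta$ of a rational convex combination of finitely many of its values. Concatenate the corresponding rules with these multiplicities. By stationarity, the resulting rule has mean energy at most $e^*(D)+O(\eta)$ and mean excess at most $O(\eta)$, per unit length.

An awake cell has energy $p$ and mean excess $-Dm$ per unit length. Append awake cells in a proportion $O(\eta)$. The mean excess becomes strictly negative, and the mean energy per unit length remains at most $e^*(D)+O(\eta)$.

### C. Making the Rule Simple

The algebra $\mathcal A$ generates the Borel $\sigma$-field. So each $f_i$ can be replaced by a map with level sets in $\mathcal A$ that agrees with it at $Y_{i\delta}$ with probability as close to one as we wish. There are finitely many such maps. By (11), $C$ is bounded and $X$ is dominated by a fixed integrable variable. Hence $\mathbb EC$ and $\mathbb EX$ change by arbitrarily small amounts, and $\mathbb EX$ stays negative. Taking $\eta$ small enough proves the lemma. ∎
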